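# Exact Log-linear Convergence Rate of the Scale-invariant $(\mu/\mu_w,\lambda)$-ES and Optimal $\mu$, Step-size and Weights for Large Population Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jebalia and Auger proved that the scale-invariant $(\mu/\mu_w,\lambda)$-ES behaves log-linearly on spherical functions, with a rate that they optimized by simulation. We determine the optimal rate in every dimension $d\ge3$. For positive weights summing to one and $\lambda\ge\sqrt d$, it equals $-v+O(d^{-1/2})$ uniformly in $\lambda$, where $v-1+e^{-v}=\frac{2}{d+2}\ln(\lambda/\sqrt d)$. For fixed $d$ and $\lambda\to\infty$, we find the rate up to an additive $o(1)$ and show that the optimal parameters are asymptotically unique. The step-size is $1/\sqrt2$ times the distance to the optimum, $\mu$ is an explicit multiple of $\lambda^{2/(d+2)}$, and the weights are proportional to $(\mu/i)^{2/d}-1$. For arbitrary real weights, the optimal rate is asymptotic to $-\frac12\ln(1+\lambda/d)$, uniformly in $d$. No step-size or weight adaptation rule converges faster than these rates.

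**Key-words:** Evolution Strategies, Log-linear Convergence, Weighted Recombination, Selection, Large Populations

## 1 Introduction

An Evolution Strategy (ES) with weighted recombination, or $(\mu/\mu_w,\lambda)$-ES, samples $\lambda$ Gaussian offspring around a parent $\mathbf X_n\in\mathbb R^d$ and moves to a weighted mean of the $\mu$ best. Since the offspring can be evaluated in parallel, one wants to know how much a large population gains per iteration and how the algorithm should then be tuned. The reference problem is the minimization of a spherical function
$$f(x)=f_0(\|x\|),\qquad f_0\text{ strictly increasing}.\tag{1}$$

Jebalia and Auger [1] proved that, with the scale-invariant step-size $\sigma\|\mathbf X_n\|$, the quantity $\frac1n\ln\|\mathbf X_n\|$ converges almost surely to an expectation $V$. They also proved that the best scale-invariant rule is optimal in expectation among all step-size rules. Their theorems give neither the optimal value of $V$ nor the parameters that reach it. From simulations with equal weights, they proposed the rule $\ln\mu=\alpha(d)\ln^2(\ln\lambda)+\beta(d)$. Linear convergence has since been studied for realistic step-size rules and wider classes of functions [2, 3], and with a line search [4].

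Several works address the value of the rate. Beyer [5] and Arnold [6] treat the limit $d\to\infty$. Akimoto, Auger and Hansen [7] give finite-dimensional error bounds for the expected one-step gain, and these errors vanish as the learning rate tends to infinity. Omeradzic and Beyer [8] derive approximations for large populations with fixed $\mu/\lambda$. Teytaud and Fournier [9] show that the speed is $O(\ln\lambda)$ in fixed dimension.

The closest results for $\lambda\to\infty$ are those of Meunier et al., for one iteration with *uniform* sampling and equal weights. They obtain a distance of order $\lambda^{-1/2}$ on the sphere [10]. On smooth functions they obtain the upper bound $O(\lambda^{-2/(d+2)})$ with $\mu$ of order $\lambda^{2/(d+2)}$, and leave its optimality open [11]. The exponent $2/(d+2)$ and the bias–variance balance behind it thus appear in [11]. Optimizing a profile of rank weights, and gaining an exponent through negative weights, have an analogue in Samworth's work on nearest neighbour classifiers [12].

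In this paper we solve the optimization problem of [1] for large populations, with matching bounds over all step-sizes and weights. Section 2 formulates the algorithm and shows that the optimal rate bounds every adaptive rule almost surely. Section 3 gives this rate uniformly in $d$ and $\lambda$. Section 4 gives its constant term in fixed dimension and the optimal parameters. Section 5 removes the constraints on the weights. Complete proofs are in the appendix.

**Preliminary Notations** Throughout, $d\ge3$ and $\lambda\ge2$. We write $\mathrm e_1,\dots,\mathrm e_d$ for the canonical basis and $\mathbf N$ for a vector of law $\mathcal N(0,I_d)$. We set $x_+=\max(x,0)$ and $\ln^\pm x=(\pm\ln x)_+$. The letter $C$ denotes absolute constants and $C_d$ constants depending only on $d$. Their values may change from line to line.

## 2 Mathematical Formulation and Log-Linear Behavior for Arbitrary Weights

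Let $\mathbf X_0\ne0$. At iteration $n$, a step-size $\sigma_n>0$ and weights $w^{(n)}\in\mathbb R^\lambda$ are chosen as measurable functions of the past. Then $\lambda$ independent standard Gaussian vectors $\mathbf N_n^i$ are drawn, independently of the past. They are sorted by increasing value of $f(\mathbf X_n+\sigma_n\mathbf N_n^i)$ into $\mathbf N_n^{1:\lambda},\dots,\mathbf N_n^{\lambda:\lambda}$, and
$$\mathbf X_{n+1}=\mathbf X_n+\sigma_n\sum_{i=1}^\lambda w^{(n)}_i\,\mathbf N_n^{i:\lambda}.\tag{2}$$
The algorithm is *scale-invariant* if $\sigma_n=\sigma\|\mathbf X_n\|$ and $w^{(n)}=w$ for all $n$. We consider four nested classes of weights:

- $\mathcal W_{\rm eq}$: $w_i=1/\mu$ for $i\le\mu$ and $w_i=0$ otherwise, for some $\mu\le\lambda$;
- $\mathcal W_{\rm cvx}$: nonnegative weights summing to one, which is the class studied in [1];
- $\mathcal W_+=[0,\infty)^\lambda$, which amounts to allowing any learning rate;
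- $\mathcal W_{\mathbb R}=\mathbb R^\lambda$.

**Definition 1** *Let $\mathbf Y_1,\dots,\mathbf Y_\lambda$ be an independent sample of $\mathcal N(\mathrm e_1,\sigma^2I_d)$, sorted by increasing norm. For each class $\mathcal W_\bullet$, set*
$$\mathbf S=\mathrm e_1+\sum_{i=1}^\lambda w_i(\mathbf Y_i-\mathrm e_1),\qquad V(\sigma,w)=E\ln\|\mathbf S\|,\qquad V^*_\bullet=\inf_{\sigma>0,\ w\in\mathcal W_\bullet}V(\sigma,w).$$

The following proposition is a routine extension of Theorems 1 and 2 of [1].

**Proposition 1** *On any function (1), the sequence (2) satisfies almost surely*
$$\frac1n\ln\|\mathbf X_n\|-\frac1n\sum_{k=0}^{n-1}V\Big(\frac{\sigma_k}{\|\mathbf X_k\|},w^{(k)}\Big)\longrightarrow0 .$$
*In particular, $\frac1n\ln\|\mathbf X_n\|\to V(\sigma,w)$ for the scale-invariant algorithm, and $\liminf_n\frac1n\ln\|\mathbf X_n\|\ge V_\bullet^*$ for every rule with weights in $\mathcal W_\bullet$.*

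Proof: see Appendix B.

Thus $V^*_\bullet$ is the optimal almost sure convergence rate for the class $\mathcal W_\bullet$. We now compute it.

## 3 Optimal Convergence Rate, Uniformly in the Dimension and the Population Size

Let $H(u)=u-1+e^{-u}$. This function is a convex increasing bijection of $[0,\infty)$.

**Theorem 1 (Optimal Rate of the $(\mu/\mu_w,\lambda)$-ES)** *For $d\ge3$ and $\lambda\ge\sqrt d$, define $v\ge0$ by*
$$H(v)=\frac2{d+2}\ln\frac{\lambda}{\sqrt d}.$$
*Then, with an absolute constant $C$,*
$$-v-\frac C{\sqrt d}\ \le\ V^*_{\rm cvx}\ \le\ V^*_{\rm eq}\ \le\ -v+\frac C{\sqrt d}.$$

Proof: see Appendix C.

**Summary of the proof** Given their norms, the sorted offspring are independent, and the variance of each one orthogonally to $\mathrm e_1$ is exactly $\sigma^2$ times its mean along $\mathrm e_1$. The Cauchy–Schwarz inequality then bounds the conditional mean square of $\mathbf S$ from below, for all weights at once. Log-concavity transfers this bound to $\ln\|\mathbf S\|$. A Gaussian change of measure evaluates the bound and provides explicit values of $\sigma$ and $\mu$ that match it.

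Write $L=\ln(\lambda/\sqrt d)$. Since $H(v)\le v^2/2$, we have $v\ge2\sqrt{L/(d+2)}$, so the relative error in Theorem 1 is $O(L^{-1/2})$. The theorem therefore gives the exact leading constant whenever $\lambda/\sqrt d\to\infty$, however $d$ varies. The speed $v$ is asymptotic to $2\sqrt{L/d}$ for $1\ll L\ll d$, and to $2L/(d+2)$ for $L\gg d$.

## 4 Optimal $\mu$, Step-size and Weights for Large Population Sizes

In fixed dimension, the optimal parameters are decided by the constant term of the rate.

**Definition 2** *Let $\Psi(\theta)=E\ln\|\theta\mathrm e_1+\mathbf N\|$, and let $\theta_d$ be the unique positive solution of*
$$\int_0^1t^{d/2-2}e^{-\theta^2(1-t)/2}\,dt=\frac8{d^2-4}.$$
*Set $\psi_d=\Psi(\theta_d)-\frac{d-2}{d+2}\ln\theta_d$ and $h_d=\frac2d\big(e\,\Gamma(1+\frac d2)\big)^{2/d}$. Then define*
$$c_{\rm eq}=\psi_d+\frac d{d+2}\ln\frac{2^{-2/d}\,d\,h_d}{d+2},\qquad \tau_{\rm eq}=\Big(\frac{(d+2)\theta_d^2}{2d\,h_d}\Big)^{\frac d{d+2}},$$
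$$c_{\rm cvx}=\psi_d+\frac d{d+2}\ln\frac{(d-2)h_d}{d+2},\qquad \tau_{\rm cvx}=\Big(\frac{(d+2)\theta_d^2}{(d-2)h_d}\Big)^{\frac d{d+2}}.$$
*For large $\lambda$, let $\mu_\bullet=\lceil\tau_\bullet\lambda^{2/(d+2)}\rceil$. Let $w^{\rm eq}$ be the equal weights on the $\mu_{\rm eq}$ best offspring, and let $w^{\rm cvx}\in\mathcal W_{\rm cvx}$ be given by*
$$w_i^{\rm cvx}\propto\big((\mu_{\rm cvx}/i)^{2/d}-1\big)_+ .$$

**Theorem 2 (Exact Rate and Optimal Parameters)** *Fix $d\ge3$ and $\bullet\in\{{\rm eq},{\rm cvx}\}$, and let $\lambda\to\infty$.*

*(i) The optimal rate is*
$$V_\bullet^*=-\frac2{d+2}\ln\lambda+c_\bullet+o(1).$$

*(ii) We have $V(1/\sqrt2,w^\bullet)=V^*_\bullet+o(1)$.*

*(iii) Conversely, suppose that $\sigma=\sigma(\lambda)$ and $w=w(\lambda)\in\mathcal W_\bullet$ satisfy $V(\sigma,w)=V_\bullet^*+o(1)$. Then $\sigma\to1/\sqrt2$ and $\sum_i|w_i-w_i^\bullet|\to0$.*

Proof: see Appendix D.

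**Summary of the proof** Competitive weights must be spread over ranks of order $\lambda^{2/(d+2)}$. A subharmonicity argument shows that deleting terms from the recombination can only decrease $E\ln\|\mathbf S\|$. We may therefore delete the terms that obstruct the central limit theorem. The resulting Gaussian problem separates into three minimizations: over the step-size, the shape of the weights, and their scale.

By (iii), the optimal parent number for intermediate recombination satisfies
$$\mu_{opt}\sim\tau_{\rm eq}\,\lambda^{2/(d+2)}.$$
For example, when $d=4$ the exponent is $1/3$ and $\tau_{\rm eq}\approx1.08$. The rule proposed in [1] gives $\mu=\lambda^{o(1)}$, so it cannot hold asymptotically.

Unequal weights are strictly better than equal ones, because $2^{2/d}(1-2/d)<1$. As $d\to\infty$, the optimal shape $\frac d2((\mu/i)^{2/d}-1)$ tends to $\ln(\mu/i)$. This is the shape of the default weights of CMA-ES [13], although the optimal $\mu$ here is much smaller than $\lambda/2$.

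## 5 Optimal Convergence Rate with Unrestricted Weights

So far, the new parent has been confined to the convex hull of the offspring. Removing this restriction changes the rate.

**Theorem 3 (Optimal Rate for Unrestricted Weights)** *Let $\kappa_+=\frac12$ and $\kappa_{\mathbb R}=1$. For all $d\ge3$, $\lambda\ge2$ and $\bullet\in\{+,\mathbb R\}$,*
$$1+\frac\lambda d\Big(\kappa_\bullet-\frac C{\sqrt\lambda}\Big)\ \le\ e^{-2V_\bullet^*}\ \le\ 1+\frac\lambda d\Big(\kappa_\bullet+\frac C{\sqrt d}\Big).$$
*Consequently $V^*_\bullet\sim-\frac12\ln(1+\kappa_\bullet\lambda/d)$ as $\lambda\to\infty$, uniformly in $d\ge3$. The statements for $\mathcal W_{\mathbb R}$ remain true if the weights are required to sum to one.*

Proof: see Appendix E.

**Summary of the proof** The left inequality uses Arnold's weights [6] with a large learning rate, and its computation is essentially that of [7]. The new part is the right inequality, which covers all step-sizes and all weights. It follows from the conditional estimates used for Theorem 1.

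For $1\ll\lambda\ll d$ we recover the classical speeds $\lambda/(4d)$ and $\lambda/(2d)$. For fixed $d$ and $\lambda\to\infty$, either a free learning rate or negative weights multiply the optimal speed by $(d+2)/4$.

## 6 Conclusion

We have replaced the expectation in the convergence theorem of [1] by explicit optimal rates. With positive weights summing to one and fixed $d$, an optimal iteration divides the distance to the optimum by a factor of order $\lambda^{2/(d+2)}$, and the parameters achieving the best constant are asymptotically unique. With unrestricted weights the factor is of order $\sqrt{1+\lambda/d}$.

The dimensions $d\le2$ are not covered. As in [1], the rates are attained by a step-size rule that knows the distance to the optimum, while the lower bounds hold for every rule.

## References

[1] M. Jebalia and A. Auger. Log-linear convergence of the scale-invariant $(\mu/\mu_w,\lambda)$-ES and optimal $\mu$ for intermediate recombination for large population sizes. INRIA Research Report 7275, 2010.

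[2] C. Touré, A. Auger and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *J. Global Optim.*, 86:163–203, 2023.

[3] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[4] A. Gissler, A. Auger and N. Hansen. Learning rate adaptation by line search in evolution strategies with recombination. In *GECCO*, 2022.

[5] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[6] D. V. Arnold. Optimal weighted recombination. In *FOGA 8*, pages 215–237, 2005.

[7] Y. Akimoto, A. Auger and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoret. Comput. Sci.*, 832:42–67, 2020.

[8] A. Omeradzic and H.-G. Beyer. Mutation strength adaptation of the $(\mu/\mu_I,\lambda)$-ES for large population sizes on the sphere function. arXiv:2408.09761, 2024.

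[9] O. Teytaud and H. Fournier. Lower bounds for evolution strategies using VC-dimension. In *PPSN X*, pages 102–111, 2008.

[10] L. Meunier, Y. Chevaleyre, J. Rapin, C. W. Royer and O. Teytaud. On averaging the best samples in evolutionary computation. arXiv:2004.11685, 2020.

[11] L. Meunier, I. Legheraba, Y. Chevaleyre and O. Teytaud. Asymptotic convergence rates for averaging strategies. In *FOGA XVI*, 2021.

[12] R. J. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, 40:2733–2763, 2012.

[13] N. Hansen. The CMA evolution strategy: a tutorial. arXiv:1604.00772, 2016.

[14] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[15] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 1944.

[16] D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28:239–251, 1974.

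[17] C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.*, 41:1–9, 1975.

# Appendix

## A Useful Definitions and Preliminary Results

We use two classical facts.

**(F1)** Log-concavity of densities is preserved by marginals and convolutions. If a real random variable $\xi$ has a log-concave density, then
$$\|\xi\|_{L^8}\le C\|\xi\|_{L^2}\qquad\text{and}\qquad P(|\xi|\le t\|\xi\|_{L^2})\le Ct\quad(t>0).$$
These two inequalities are the degree-one case of [14].

**(F2)** Let $\mathbf U$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$. Then $Ee^{x\cdot\mathbf U}=F_k(\|x\|^2)$ with $F_k(z)=\prod_l(1+z/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $k/2-1$ [15, §15.41]. In particular, $\ln F_k$ is increasing and concave on $[0,\infty)$.

**Further definitions and notations** Let $\mathbf Y\sim\mathcal N(\mathrm e_1,\sigma^2I_d)$ and $R=\|\mathbf Y\|$. Given $R=r$, the vector $\mathbf Y$ has density proportional to $e^{y_1/\sigma^2}$ on the sphere of radius $r$, which is a von Mises–Fisher law. Let $m(r)=E[\mathbf Y\cdot\mathrm e_1\mid R=r]$.

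The next lemma collects properties of this law. Inequality (3) is a Bessel ratio bound of the type found in [16], and the sign of the fourth cumulant is obtained as in [17].

**Lemma 1** *Condition on $R=r>0$.*

*(i) The vector $\mathbf Y$ has mean $m(r)\mathrm e_1$ and covariance $\sigma^2m(r)\,\mathrm{diag}(\eta,1,\dots,1)$ with $\eta=\eta(r)\in[0,1]$. Hence*
$$m(r)^2+(d-1)\sigma^2m(r)\le r^2\le m(r)^2+d\sigma^2m(r).\tag{3}$$

*(ii) The function $m$ is positive and strictly increasing. As $r/\sigma^2\to0$, we have $m(r)\sim r^2/(d\sigma^2)$ and $\eta\to1$.*

*(iii) The coordinates $2,\dots,d$ of $\mathbf Y$ have nonpositive fourth cumulants. The first coordinate has a log-concave density, and so does the vector of the last $d-2$ coordinates.*

**Proof.** Let $\ell=\ln F_d$ and $z=r^2/\sigma^4$. The cumulant generating function of $\mathbf Y$ is $x\mapsto\ell(r^2\|\sigma^{-2}\mathrm e_1+x\|^2)-\ell(z)$. Differentiating at $0$ gives the stated mean and covariance, with
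$$m(r)=2r^2\sigma^{-2}\ell'(z),\qquad\eta=1+2z\ell''(z)/\ell'(z)\le1 .$$
Also $\eta\ge0$, since a variance is nonnegative. Taking the trace of the covariance gives (3). Part (ii) follows from $m'(r)=(1+\eta)m(r)/r$ and $\ell'(0)=1/(2d)$.

The fourth cumulants in (iii) equal $12r^4\ell''(z)\le0$. The first coordinate has density proportional to $(r^2-t^2)^{(d-3)/2}e^{t/\sigma^2}$ on $(-r,r)$, which is log-concave.

Under the uniform law on the sphere, the vector $y'$ of the last $d-2$ coordinates is uniform in the ball of radius $r$. Given $y'$, the first two coordinates are uniform on a circle of radius $(r^2-\|y'\|^2)^{1/2}$. Under our law, $y'$ therefore has density proportional to $F_2(\sigma^{-4}(r^2-\|y'\|^2))$ on that ball. This is log-concave by (F2). □

Let $\mathcal R$ be the $\sigma$-algebra generated by the norms $\|\mathbf Y_i\|$. Given $\mathcal R$, the $\mathbf Y_i$ are independent and have the laws of Lemma 1. Set $m_i=m(\|\mathbf Y_i\|)$, which increases with $i$, and
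$$B=1-\sum_iw_i(1-m_i),\qquad s^2=\sigma^2\sum_iw_i^2m_i,\qquad T=E\big[\|\mathbf S\|^2\mid\mathcal R\big].$$
By Lemma 1,
$$B^2+(d-1)s^2\le T\le B^2+ds^2.\tag{4}$$

**Lemma 2** *There is an absolute constant $C_0$ such that, for all $\sigma>0$, $w\in\mathbb R^\lambda$ and $t>0$,*
$$P(\|\mathbf S\|^2\le tT\mid\mathcal R)\le C_0\sqrt t,\qquad \ln T-C_0\frac{s^2}T\le E\big[\ln\|\mathbf S\|^2\mid\mathcal R\big]\le\ln T.$$

**Proof.** We work conditionally on $\mathcal R$ and may assume $w\neq0$. Let $\xi_1,\xi_2$ be the first two coordinates of $\mathbf S$. Let $\mathbf S'$ be the vector of the other $k=d-2$ coordinates, and let $\xi_3=\|\mathbf S'\|$.

By Lemma 1 and (F1), $\xi_1$ and $\mathbf S'$ have log-concave densities. So does $\xi_2$, which has the law of a coordinate of $\mathbf S'$. The density of $\mathbf S'$ is radial, so the density of $\xi_3$ is proportional to $r^{k-1}$ times its restriction to a ray. It is therefore log-concave too. One of the three variables satisfies $E\xi_j^2\ge T/3$, and (F1) gives the first claim.

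The variances of $\xi_1$ and $\xi_2$ are at most $s^2$. Since cumulants add, $E\xi_2^4\le3s^4$. Rotation invariance gives $E\xi_3^2=ks^2$ and $E\xi_3^4=\frac{k(k+2)}3E\xi_2^4\le k(k+2)s^4$. Hence
$$\operatorname{Var}\xi_3\le E(\xi_3-s\sqrt k)^2\le\frac{\operatorname{Var}(\xi_3^2)}{ks^2}\le2s^2.$$
With $\bar\xi_j=\xi_j-E\xi_j$, we have $\xi_j^2-E\xi_j^2=2(E\xi_j)\bar\xi_j+\bar\xi_j^2-E\bar\xi_j^2$. By (F1), its $L^4$ norm is at most $C(s\sqrt T+s^2)\le Cs\sqrt T$.

Thus $x=\|\mathbf S\|^2/T$ satisfies $Ex=1$ and $\|x-1\|_{L^4}^2\le Cs^2/T$. For every $x>0$ we have $x-1-\ln x\le4(x-1)^2(1+\ln^-x)$. By the first claim, $\|1+\ln^-x\|_{L^2}\le C$. The Cauchy–Schwarz inequality now gives $-E\ln x\le Cs^2/T$. The remaining bound is Jensen's inequality. □

For $a>0$ define
$$J(a)=\frac1{\sigma^2}\sum_{i=1}^\lambda\frac{(a-m_i)_+^2}{m_i}.$$
This sum does not depend on the weights or on the order of the sample. If $w\in\mathcal W_{\rm cvx}$, then $B=\sum_iw_im_i$, and the Cauchy–Schwarz inequality gives
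$$a-B\le\sum_iw_i(a-m_i)_+\le s\sqrt{J(a)}.\tag{5}$$
A second application of Cauchy–Schwarz, together with (4), gives
$$a^2\le T\Big(1+\frac{J(a)}{d-1}\Big).\tag{6}$$
Since $s^2/T\le1/(d-1)$, Lemma 2 and Jensen's inequality yield, for all $w\in\mathcal W_{\rm cvx}$,
$$V(\sigma,w)\ge\frac12E\ln T-\frac Cd\ge\ln a-\frac12\ln\Big(1+\frac{EJ(a)}{d-1}\Big)-\frac Cd.\tag{7}$$

To estimate $EJ(a)$ we change the measure. Let $b=e^{-u}$ with $u\ge0$. Let $P$ be the law of $\mathbf Y$, and let $Q=\mathcal N(b\mathrm e_1,b\sigma^2I_d)$. Under $Q$, the squared norm has mean $\rho=b^2+d\sigma^2b$. A direct computation gives
$$\ln\frac{dQ}{dP}(y)=\frac d2H(u)+\frac{(1-b)^2}{2\sigma^2}-\frac{1-b}{2b\sigma^2}\big(\|y\|^2-\rho\big).\tag{8}$$
By (3), $m(R)\le b$ implies $R^2\le\rho$. Therefore
$$P(m(R)\le b)\le e^{-\frac d2H(u)-\frac{(1-b)^2}{2\sigma^2}}=(be^{1-b})^{d/2}\,e^{-\frac{(1-b)^2}{2\sigma^2}}.\tag{9}$$

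**Lemma 3** *The following hold for every $\sigma>0$.*

*(i) If $a=e^{-u}<1$ and $d(1-a)^2\ge2$, then $EJ(a)\le6\lambda e^{-(d+2)H(u)/2}$.*

*(ii) If $a\le\frac12$, then $EJ(a)\le C_d\,\lambda\,\sigma^{-2}e^{-1/(8\sigma^2)}a^{1+d/2}$.*

*(iii) We have $EJ(1)\le\lambda(\frac12+C/\sqrt d)$ and $E\sum_i\frac{(1-m_i)^2}{\sigma^2m_i}\le\lambda(1+C/\sqrt d)$.*

**Proof.** Write $m=m(R)$. By Fubini's theorem,
$$EJ(a)=\frac\lambda{\sigma^2}\int_0^a\Big(\frac{a^2}{x^2}-1\Big)P(m\le x)\,dx.$$
Part (ii) follows from (9), since $x^{d/2-2}$ is integrable at $0$.

For (i), substitute $x=ae^{-t}$. We have $\sigma^{-2}e^{-(1-x)^2/(2\sigma^2)}\le(1-a)^{-2}$, and convexity gives $H(u+t)\ge H(u)+(1-a)t$. With $k=d(1-a)/2$, inequality (9) yields
$$EJ(a)\le\frac{\lambda ae^{-dH(u)/2}}{(1-a)^2}\int_0^\infty2\sinh(t)\,e^{-kt}\,dt=\frac{2\lambda ae^{-dH(u)/2}}{(1-a)^2(k^2-1)}.$$
We conclude using $k^2-1\ge d/2-1\ge d/6$ and $a\le e^{-H(u)}$.

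For (iii), the conditional Jensen inequality shows that $E(1-m)_+^2$ and $E(m-1)_+^2$ are both at most $\sigma^2/2$. Moreover,
$$\frac{(m-1)_+^2}m\le(m-1)_+^2,\qquad\frac{(1-m)_+^2}m=(1-m)_+^2+\frac{(1-m)_+^3}m.$$
It remains to bound the last term. By (9),
$$E\frac{(1-m)_+^3}m\le3\int_0^1\frac{(1-x)^2}{x^2}P(m\le x)\,dx\le3e^2\sigma^2\int_0^1(xe^{1-x})^{d/2-2}\,dx.$$
This integral is finite for $d=3,4$. For $d\ge5$ it is at most $C/\sqrt d$, because $xe^{1-x}\le e^{-(1-x)^2/2}$ on $(0,1]$. □

The last lemma allows us to delete terms from a recombination.

**Lemma 4** *Let $\mathbf W_1,\dots,\mathbf W_n$, $n\ge2$, be independent. Suppose that each $\mathbf W_j$ has density proportional to $e^{k_j\,y\cdot\mathrm e_1}$, with $k_j\ge0$, on a sphere of $\mathbb R^d$ centered at $0$. Then*
$$E\ln\|\mathbf W_1+\dots+\mathbf W_n\|\ge E\ln\|\mathbf W_1+\dots+\mathbf W_{n-1}\|.$$

**Proof.** By monotone convergence, we may replace $\ln\|x\|$ by $\phi(x)=\frac12\ln(\varepsilon+\|x\|^2)$. This function is smooth and is subharmonic on every affine subspace of dimension at least $2$. Let $\mathbf W=\sum_{j<n}\mathbf W_j$. Write $E_{\mathrm e}$ for the expectation when $\mathrm e_1$ is replaced by a unit vector $\mathrm e$ in all the densities.

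Fix $j<n$. On each hyperplane orthogonal to $\mathrm e$, the function $y\mapsto E_{\mathrm e}\phi(y+\mathbf W-\mathbf W_j)$ is subharmonic, because $d-1\ge2$. On that hyperplane it depends only on the distance to the axis $\mathbb R\mathrm e$. It is therefore a nondecreasing function of this distance.

Let $\mathrm e'\perp\mathrm e$ be a unit vector, and let $x$ satisfy $x\cdot\mathrm e'\le0$. Reflecting $\mathbf W_j$ in the hyperplane orthogonal to $\mathrm e'$ preserves its law and its component along $\mathrm e$. When $\mathbf W_j\cdot\mathrm e'>0$, this reflection does not decrease the distance from $x+\mathbf W_j$ to the axis. Hence
$$E_{\mathrm e}\big[(\mathbf W_j\cdot\mathrm e')\,\phi(x+\mathbf W)\big]\le0.$$
Take $x=r\mathrm e_1$ with $r>0$, $\mathrm e(\alpha)=\cos\alpha\,\mathrm e_1+\sin\alpha\,\mathrm e_2$ and $\mathrm e'=d\mathrm e/d\alpha$, for $0\le\alpha\le\pi$. The normalizing constants of the densities do not depend on $\alpha$, so
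$$\frac d{d\alpha}E_{\mathrm e(\alpha)}\phi(x+\mathbf W)=\sum_{j<n}k_j\,E_{\mathrm e(\alpha)}\big[(\mathbf W_j\cdot\mathrm e')\,\phi(x+\mathbf W)\big]\le0.$$
By rotation invariance, $G(y)=E_{\mathrm e_1}\phi(y+\mathbf W)$ is thus a nondecreasing function of $y_1$ on each sphere centered at $0$.

The density of $\mathbf W_n$ is also nondecreasing in $y_1$. By Chebyshev's association inequality, $EG(\mathbf W_n)$ is at least the uniform average of $G$ on the sphere carrying $\mathbf W_n$. This average is at least $G(0)$, because $G$ is subharmonic. □

## B Proof of Proposition 1

Let $t=\sigma\|w\|$. The vector $\mathbf S$ is one of $\lambda!$ vectors, one for each ordering of the sample, and each of these has the law of $\mathrm e_1+t\mathbf N$. So $\mathbf S\ne0$ almost surely, and
$$E\ln^2\frac{\|\mathbf S\|}{1+t}\le\lambda!\,\sup_{t\ge0}E\ln^2\frac{\|\mathrm e_1+t\mathbf N\|}{1+t}.$$
The last ratio lies between $|1+t\,\mathbf N\cdot\mathrm e_1|/(1+t)$ and $1+\|\mathbf N\|$, so the supremum is finite by (F1). Hence $V$ is finite, and $\operatorname{Var}\ln\|\mathbf S\|$ is bounded uniformly in $(\sigma,w)$.

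By isotropy, the conditional law of $\|\mathbf X_{k+1}\|/\|\mathbf X_k\|$ given the past is that of $\|\mathbf S\|$ with parameters $(\sigma_k/\|\mathbf X_k\|,w^{(k)})$. The variables
$$\ln\frac{\|\mathbf X_{k+1}\|}{\|\mathbf X_k\|}-V\Big(\frac{\sigma_k}{\|\mathbf X_k\|},w^{(k)}\Big)$$
are therefore martingale differences bounded in $L^2$. Their averages tend to $0$ almost surely. □

## C Proof of Theorem 1

We first note that
$$u\ge4/\sqrt d\quad\Longrightarrow\quad\sqrt d\,(1-e^{-u})\ge\sqrt3\,(1-e^{-4/\sqrt3})>3/2.\tag{10}$$

**Lower bound.** Take $a=e^{-u}$ with $u=v+4/\sqrt d$. By (10) and Lemma 3(i), $EJ(a)\le6\sqrt d$ for every $\sigma$. Then (7) gives $V^*_{\rm cvx}\ge-v-C/\sqrt d$.

**Upper bound.** Since $V(\sigma,w)\le\sigma\lambda E\|\mathbf N\|$ on $\mathcal W_{\rm eq}$, we have $V^*_{\rm eq}\le0$. We may therefore assume $v\ge16/\sqrt d$. Set
$$u=v-\frac{12}{\sqrt d},\quad b=e^{-u},\quad\sigma=1-b,\quad z=\sigma\sqrt d,\quad\mu=\Big\lceil\frac{z^2\sqrt d}b\Big\rceil,\quad a=\frac{bd}{d-1}\Big(1+\frac4{\sqrt d}\Big).$$
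By (10), $z>3/2$.

Under the law $Q$ of (8), the variance of $\|y\|^2$ is $b^2\sigma^2(4b+2z^2)\le(2b\sigma z)^2$. So the set
$$A=\big\{y:\big|\|y\|^2-\rho\big|\le4b\sigma z\big\}$$
satisfies $Q(A)\ge3/4$. On $A$ we have $\|y\|^2\le a^2+(d-1)\sigma^2a$, hence $m(\|y\|)\le a$ by (3). On $A$ we also have $\ln\frac{dQ}{dP}\le\frac d2H(u)+\frac12+2z$.

Since $H$ is convex, $H'(u)=\sigma$ and $H(u)\ge u-1$,
$$\ln\frac\lambda{\sqrt d}=\frac{d+2}2H(v)\ge\frac d2H(u)+u-1+6z.$$
Combining these facts,
$$\lambda P(m(R)\le a)\ge\frac{3\sqrt d}{4b}\,e^{4z-3/2}\ge\frac{4z^2\sqrt d}b\ge2\mu.$$
In particular $\mu\le\lambda/2$. The binomial Chernoff bound gives $P(m_\mu>a)\le e^{-\mu/4}$.

Use equal weights on the $\mu$ best offspring, so that $s^2=\sigma^2B/\mu$. On $\{m_\mu\le a\}$ we have $B\le a$, and (4) gives $T\le a^2+z^2a/\mu$. In all cases, convexity gives
$$T\le\frac1\mu\sum_{i\le\mu}\|\mathbf Y_i\|^2\le\frac1\lambda\sum_{i\le\lambda}\|\mathbf Y_i\|^2,$$
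so that $\|T\|_{L^2}\le Cz^2$. Using $e^{-\mu/8}\le C\mu^{-2}$, we obtain
$$ET\le a^2+\frac{z^2a}\mu+Cz^2e^{-\mu/8}\le b^2\Big(1+\frac C{\sqrt d}\Big).$$
Therefore $V\le\frac12\ln ET\le-v+C/\sqrt d$. □

## D Proof of Theorem 2

Let $p=2/d<1$ and $\nu=\lambda^{2/(d+2)}$, so that $\lambda=\nu^{1+d/2}$. The *profile* of a vector $w$ is the function $g_\lambda(t)=\nu w_{\lceil t\nu\rceil}$ on $(0,\infty)$, where $w_i=0$ for $i>\lambda$. If $w\in\mathcal W_{\rm cvx}$, the profile is a probability density and $\mathbf S=\sum_iw_i\mathbf Y_i$. Define
$$M_k(g)=\int_0^\infty g(t)^k\,t^p\,dt\quad(k=1,2),\qquad h=h(\sigma)=\tfrac2d\,\Gamma(1+\tfrac d2)^{2/d}\,e^{1/(d\sigma^2)},$$
$$\Phi(\beta,\gamma)=E\ln\|\beta\mathrm e_1+\sqrt\gamma\,\mathbf N\|,\qquad\mathcal L(\sigma,g)=\Phi\big(hM_1(g),\ \sigma^2hM_2(g)\big).$$

**Step 1: The limit problem.** Gaussian integration by parts for the field $x/\|x\|^2$ gives
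$$\theta\Psi'(\theta)=1-(d-2)E\|\theta\mathrm e_1+\mathbf N\|^{-2}=1-\frac{d-2}2\int_0^1t^{d/2-2}e^{-\theta^2(1-t)/2}\,dt.$$
The second equality follows by integrating the Laplace transform of $\|\theta\mathrm e_1+\mathbf N\|^2$. Thus $\theta\Psi'(\theta)$ increases strictly from $0$ to $1$.

It follows that $\Phi(\beta,\gamma)=\frac12\ln\gamma+\Psi(\beta/\sqrt\gamma)$ increases strictly to $+\infty$ in each positive argument. We set $\Phi=+\infty$ when an argument is infinite. It also follows that $\Psi(\theta)-\frac{d-2}{d+2}\ln\theta$ has the unique minimizer $\theta_d$.

For a probability density $g$ with finite $M_1$ and $M_2$, set $\theta^2=hM_1^2/(\sigma^2M_2)$. Then
$$\mathcal L(\sigma,g)=\frac d{d+2}\Big[\ln(h\sigma^{2p})+\ln\big(M_1^{1-p}M_2^p\big)\Big]+\Psi(\theta)-\frac{d-2}{d+2}\ln\theta.\tag{11}$$
The factor $h\sigma^{2p}$ is proportional to $(\sigma^2e^{1/(2\sigma^2)})^p$. Its unique minimizer is $\sigma^2=\frac12$, where $h=h_d$. The dilation $g\mapsto\tau^{-1}g(\cdot/\tau)$ preserves $M_1^{1-p}M_2^p$ and multiplies $\theta^2$ by $\tau^{1+p}$. Hence the three terms of (11) can be minimized separately.

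For the uniform density on $(0,1]$ we have $M_1=M_2=\frac1{1+p}$. For a general density, dilate so that $M_1=\frac{1-p}{1+p}$. Then
$$\frac{2p}{1+p}=\int g\,(1-t^p)\,dt\le\Big(M_2\int_0^1\frac{(1-t^p)^2}{t^p}\,dt\Big)^{1/2}=\Big(\frac{2p^2M_2}{1-p^2}\Big)^{1/2}.$$
So $M_2\ge2\frac{1-p}{1+p}$, with equality exactly for $g(t)=\frac{1-p}p(t^{-p}-1)_+$.

Let $g_{\rm cvx}$ be the dilation of this last density by $\tau_{\rm cvx}$, and let $g_{\rm eq}$ be uniform on $(0,\tau_{\rm eq}]$. These are the dilations for which $\theta=\theta_d$ when $\sigma^2=\frac12$. Substituting in (11), we find:

- over all $\sigma$ and all densities, $\mathcal L$ has minimum $c_{\rm cvx}$, attained only at $(1/\sqrt2,g_{\rm cvx})$;
- over all $\sigma$ and all uniform densities on intervals $(0,\tau]$, it has minimum $c_{\rm eq}$, attained only at $(1/\sqrt2,g_{\rm eq})$.

**Step 2: Uniform integrability.** For $x>0$ and $\nu\ge2x$, Lemma 3(ii) gives
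$$EJ(x/\nu)\le C_d\,\sigma^{-2}e^{-1/(8\sigma^2)}x^{1+d/2}\le C_d\,x^{1+d/2}.\tag{12}$$
By (6), $\ln^-(\nu^2T)\le\ln(1+J(1/\nu))$. Together with the first claim of Lemma 2, this shows that
$$\ln^-(\nu^2T)\ \text{ and }\ \ln^-\|\nu\mathbf S\|\ \text{ are bounded in }L^2,\tag{13}$$
uniformly over $\nu\ge2$, $\sigma>0$ and $w\in\mathcal W_{\rm cvx}$.

**Step 3: A central limit theorem.** Suppose that $\sigma(\lambda)\to\sigma\in(0,\infty)$. Lemma 1(ii) and the value of the Gaussian density at $0$ give, for every $x>0$,
$$\lambda P(\nu m(R)\le x)\sim\nu\,(x/h)^{d/2}.$$
By Chebyshev's inequality for binomial variables,
$$\nu m_{\lceil t\nu\rceil}\to ht^p\quad\text{in probability}.\tag{14}$$
By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$.

Now consider weights with $0\le\nu\tilde w_i\le\nu^{1/4}$ whose profiles $\tilde g_\lambda$ are supported in a fixed compact subset of $(0,\infty)$. Suppose that $M_k(\tilde g_\lambda)\to A_k<\infty$ for $k=1,2$. Given $\mathcal R$, the vectors $\nu\tilde w_i\mathbf Y_i$ are independent. By (3) and (14), their largest norm is $O(\nu^{-1/4})$ in probability. By Lemma 1 and (14), the conditional mean and covariance of their sum tend in probability to $hA_1\mathrm e_1$ and $\sigma^2hA_2I_d$. Lindeberg's theorem, applied conditionally, gives
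$$\nu\sum_i\tilde w_i\mathbf Y_i\ \to\ hA_1\mathrm e_1+\sigma\sqrt{hA_2}\,\mathbf N\quad\text{in law}.\tag{15}$$

**Step 4: The proposed parameters.** Take $\sigma^2=\frac12$ and $w=w^\bullet$. The profiles have uniformly bounded supports and converge to $g_\bullet$ almost everywhere, hence in $L^1$. Also $\nu w_i\le C_d(i/\nu)^{-p}$.

By (3), $m(R)\le R^2$. The Gaussian density is positive near $0$ and has Gaussian tails, so the quantile of order $q$ of $R^2$ is at most $C_d(q/(1-q))^p$. The $i$-th uniform order statistic $U_i$ satisfies
$$E\Big(\frac{U_i}{1-U_i}\Big)^2=\frac{i(i+1)}{(\lambda-i)(\lambda-i-1)}.$$
For large $\lambda$ and $i\le\lambda/2$, Jensen's inequality therefore gives $\|\nu m_i\|_{L^2}\le C_d\,\nu(i/\lambda)^p=C_d(i/\nu)^p$. Consequently, for every $\varepsilon>0$,
$$E\Big\|\nu\sum_{i\le\varepsilon\nu}w_i\mathbf Y_i\Big\|^2\le\Big(\sum_{i\le\varepsilon\nu}w_i\|\nu m_i\|_{L^2}\Big)^2+d\sum_{i\le\varepsilon\nu}\nu^2w_i^2\,Em_i\le C_d(\varepsilon^2+\varepsilon^{1-p}).$$

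Apply (15) to the ranks $i>\varepsilon\nu$ and let $\varepsilon\to0$. This shows that $\nu\mathbf S$ converges in law to the limit in (15) with $A_k=M_k(g_\bullet)$. Taking $\varepsilon$ large shows that $E\|\nu\mathbf S\|^2$ is bounded. With (13), $\ln\|\nu\mathbf S\|$ is then uniformly integrable, and
$$V(1/\sqrt2,w^\bullet)+\ln\nu\to\mathcal L(1/\sqrt2,g_\bullet)=c_\bullet.\tag{16}$$

**Step 5: Compactness.** Consider any sequence $\lambda\to\infty$, with parameters $\sigma(\lambda)$ and $w(\lambda)\in\mathcal W_\bullet$, along which $V+\ln\nu$ is bounded above. Suppose that $\sigma(\lambda)$ tends to $0$ or $\infty$ along a subsequence. Then (7) with $a=x/\nu$ and (12) give $\liminf(V+\ln\nu)\ge\ln x-C$ along it for every $x$, which is impossible. We may thus assume $\sigma(\lambda)\to\sigma\in(0,\infty)$.

By (7) and (13), $E\ln^+(\nu^2T)$ is bounded. So there is $K$ such that, with probability at least $3/4$, both $\nu B\le K$ and $\nu s\le K$. The profiles $g_\lambda$ are deterministic, so any deterministic bound on them that holds with positive probability is true. For $M>1$, (14) therefore gives
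$$\limsup\int_M^\infty g_\lambda\le\frac K{hM^p},\qquad\limsup\int_{1/M}^Mg_\lambda^2\,t^p\,dt\le\frac{K^2}{\sigma^2h}.$$

To control the mass near $0$, let $x=4hM^{-p}$. With probability tending to one, $\nu m_i\le x/2$ for all $i\le\lceil\nu/M\rceil$. In that case (5) gives
$$\frac x2\int_0^{1/M}g_\lambda\le\nu s\sqrt{J(x/\nu)}.$$
Since $J(x/\nu)\le2EJ(x/\nu)$ with probability at least $1/2$, (12) yields
$$\limsup\int_0^{1/M}g_\lambda\le C_dKx^{(d-2)/4}.$$
This bound tends to $0$ as $M\to\infty$.

The profiles are thus tight on $(0,\infty)$ and locally bounded in $L^2$. Along a subsequence they converge, weakly in every $L^2([1/M,M])$, to a probability density $g$. For equal weights, $g_\lambda$ is uniform on $(0,\mu/\nu]$, so $g$ is uniform on some interval $(0,\tau]$.

**Step 6: Lower bound and uniqueness.** Let $\hat g_\lambda=g_\lambda\mathbb 1_{\{g_\lambda\le\nu^{1/4}\}}$. Then
$$\int_{1/M}^M(g_\lambda-\hat g_\lambda)\le\nu^{-1/4}\int_{1/M}^Mg_\lambda^2\to0,\tag{17}$$
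so $\hat g_\lambda$ has the same weak limit $g$. Along a further subsequence, for every integer $M\ge2$,
$$\int_{1/M}^M(\hat g_\lambda-g)^2\,t^p\,dt\to\delta_M .$$
The numbers $\delta_M$ increase to some $\delta\in[0,\infty]$.

Define $\tilde w_i=w_i$ if $\nu w_i\le\nu^{1/4}$ and $(\frac{i-1}\nu,\frac i\nu]\subset[1/M,M]$, and $\tilde w_i=0$ otherwise. For large $M$ these weights eventually sum to at least $1/2$. Lemma 4, applied repeatedly and conditionally on $\mathcal R$ to the nonzero vectors $w_i\mathbf Y_i$, gives
$$V+\ln\nu\ge E\ln\Big\|\nu\sum_i\tilde w_i\mathbf Y_i\Big\|.$$
The negative part of the integrand is uniformly integrable, by (13) applied to $\tilde w/\sum_i\tilde w_i$. The two boundary cells change $M_1$ and $M_2$ by $O(\nu^{-1/2})$, so (15) holds with
$$A_1=\int_{1/M}^Mg\,t^p\,dt,\qquad A_2=\int_{1/M}^Mg^2\,t^p\,dt+\delta_M.$$
Apply Fatou's lemma to the positive part, and then let $M\to\infty$. With Step 1, we obtain
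$$\liminf\,(V+\ln\nu)\ \ge\ \Phi\big(hM_1(g),\ \sigma^2h(M_2(g)+\delta)\big)\ \ge\ \mathcal L(\sigma,g)\ \ge\ c_\bullet.\tag{18}$$

Finally, take parameters with $V=V_\bullet^*+o(1)$. By (16), $\limsup(V+\ln\nu)\le c_\bullet$. So every subsequence has a further subsequence along which (18) holds, necessarily with equalities. This proves (i), and (ii) follows from (16).

By Step 1, the equalities force $\sigma=1/\sqrt2$, $g=g_\bullet$ and $\delta=0$. With (17) and tightness, this gives $g_\lambda\to g_\bullet$ in $L^1$. The profiles of $w^\bullet$ have the same limit. Since the $L^1$ distance between profiles is the $\ell^1$ distance between weights, (iii) follows. □

## E Proof of Theorem 3

**Right inequality.** For $\mathcal W_+$ let $J=J(1)$. For $\mathcal W_{\mathbb R}$ let $J=\sigma^{-2}\sum_i(1-m_i)^2/m_i$. In both cases $1-B=\sum_iw_i(1-m_i)\le s\sqrt J$. Hence, for every $k>0$,
$$1\le(B^2+ks^2)(1+J/k).\tag{19}$$
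By Lemma 3(iii), $EJ\le\lambda(\kappa_\bullet+C/\sqrt d)$.

Suppose that $d\ge2C_0+2$, and let $k=d-1-C_0\ge d/2$. Lemma 2, (4) and (19) give
$$E\big[\ln\|\mathbf S\|^2\mid\mathcal R\big]\ge\ln(T-C_0s^2)\ge\ln(B^2+ks^2)\ge-\ln(1+J/k).$$
By Jensen's inequality,
$$e^{-2V}\le1+\frac{EJ}k\le1+\frac\lambda d\Big(\kappa_\bullet+\frac C{\sqrt d}\Big).$$
For the finitely many remaining dimensions, Lemma 2 and (19) with $k=d-1$ give $e^{-2V}\le e^{C_0}(1+EJ)\le C\lambda$. This suffices after enlarging $C$.

**Left inequality.** Write the unsorted offspring as $\mathrm e_1+\sigma\mathbf N^i$. Let $\mathbf N^{(1)},\dots,\mathbf N^{(\lambda)}$ be the $\mathbf N^i$ sorted by their first coordinates $G_1<\dots<G_\lambda$, and let $\alpha_i=EG_i$. Set $y_i=-\alpha_i$ for $\mathcal W_{\mathbb R}$ and $y_i=(-\alpha_i)_+$ for $\mathcal W_+$. By symmetry, $\Lambda:=\|y\|^2=\kappa_\bullet\|\alpha\|^2$.

Take $w=y/(\sigma(d+\Lambda))$ and let $\sigma\to0$. Almost surely, the ranking eventually coincides with that of the first coordinates. By dominated convergence, $\mathbf S$ tends in $L^2$ to
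$$\mathbf S_0=\mathrm e_1+\frac1{d+\Lambda}\sum_iy_i\mathbf N^{(i)}.$$
In the real case, adding $1/\lambda$ to every weight makes their sum equal to one and leaves this limit unchanged.

The variable $\sum_iy_iG_i$ has mean $-\Lambda$. It is a $\sqrt\Lambda$-Lipschitz function of the unsorted sample, so its variance is at most $\Lambda$ by the Gaussian Poincaré inequality. The other coordinates of $\sum_iy_i\mathbf N^{(i)}$ have law $\mathcal N(0,\Lambda)$. Hence
$$E\|\mathbf S_0\|^2\le\frac{d^2+d\Lambda}{(d+\Lambda)^2}=\frac d{d+\Lambda}.$$
Jensen's inequality gives $e^{-2V^*_\bullet}\ge1+\Lambda/d$.

It remains to show that $\|\alpha\|^2\ge\lambda-C\sqrt\lambda$. Let $(G_i')$ be an independent copy of $(G_i)$. Let $K_t$ and $K_t'$ count the points below $t$ in the two samples. Exactly $|K_t-K'_t|$ indices $i$ have $t$ between $G_i$ and $G_i'$. Since $(x-x')^2\le4\big|\int_x^{x'}|t|\,dt\big|$,
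$$\lambda-\|\alpha\|^2=\frac12\sum_iE(G_i-G_i')^2\le2\int_{\mathbb R}|t|\,E|K_t-K_t'|\,dt\le2\int_{\mathbb R}|t|\sqrt{2\lambda e^{-t^2/2}}\,dt=C\sqrt\lambda.$$

**Uniform equivalence.** By concavity of $x\mapsto\ln(1+x)$, the ratio of $-2V_\bullet^*$ to $\ln(1+\kappa_\bullet\lambda/d)$ lies between $1-C/\sqrt\lambda$ and $1+C/\sqrt d$. This settles the range $d\ge\sqrt\lambda$. For $d<\sqrt\lambda$, the logarithm tends to infinity uniformly, and $-2V^*_\bullet$ exceeds it by at most $C$. □
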